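# THE ORDER OF THE CRITICAL HÖLDER EXPONENT FOR GENERAL (H, η)-MONOTONE OPERATORS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how much continuity forces an η-monotone operator on a Hilbert space to be general (H, η)-monotone. Let η be γ-Lipschitz and σ-strongly monotone, let κ = γ/σ, and let H be Lipschitz and strongly η-monotone. Local Hölder continuity with exponent a < 1 suffices if a/(1−a) > (κ−1)/2. Conversely, for every κ > 1 there is a counterexample on ℓ₂, for a suitable kernel, with a/(1−a) ≥ c(κ−1), where c > 0 is absolute. In particular, the Minty–Browder theorem fails for Hölder operators and kernels arbitrarily close to x − y.

*Mathematics Subject Classification.* Primary 47H05; Secondary 47J22, 46C05.

*Key words and phrases.* η-Monotone operator, Proximal mapping, Minty–Browder theorem, Implicit variational inclusion.

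## 1. Introduction

Proximal mappings are a basic tool for solving variational inclusions. For continuous monotone operators on a Hilbert space, their existence follows from the theorem of Minty and Browder [2, 11]. In variational-like problems, the vector x − y in the definition of monotonicity is replaced by a kernel η(x,y). The theory of (H, η)-monotone operators [1, 5] then *assumes* that H + λT is onto. Alimohammady and Roohi [1] use this assumption to solve implicit variational-like inclusions. It is natural to ask when it follows from continuity of T.

For the kernels considered here, continuity is enough in finite dimension, by invariance of domain. Lipschitz continuity is enough in any dimension, by the continuation method; see [3] for a recent form. Differentiable expanding maps were treated in [4]. On the negative side, Nirenberg's question on surjectivity of continuous expanding maps has counterexamples in ℓ₁ [12] and in Hilbert space [6]. An η-monotone example must do more. It must keep the angle between Tx − Ty and x − y below a prescribed bound, which may be arbitrarily close to π/2.

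We prove that the critical Hölder exponent $a_*(\kappa)$ of Definition 3.1 satisfies
$$c(\kappa-1)\le \frac{a_*(\kappa)}{1-a_*(\kappa)}\le \frac{\kappa-1}{2}\qquad(\kappa>1),$$
with an absolute constant c > 0. We do not determine its exact value. The main difficulty is the lower bound for κ near 1.

Section 2 collects definitions and auxiliary results. Section 3 proves the upper bound and gives examples for large κ. Section 4 contains the main construction. Section 5 completes the proof and applies it to implicit inclusions.

## 2. Preliminaries

Throughout, X is a real Hilbert space identified with its dual. The letter C denotes positive absolute constants. We write Δ for the difference of the values of a quantity at two points.

**Definition 2.1.** A kernel η: X×X → X has *condition at most κ* if there are γ, σ > 0 with γ/σ ≤ κ and
$$\|\eta(x,y)\|\le\gamma\|x-y\|,\qquad \langle\eta(x,y),x-y\rangle\ge\sigma\|x-y\|^2 .$$
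A map T: X → X is said to be

(a) *β-strongly η-monotone* if ⟨Tx−Ty, η(x,y)⟩ ≥ β‖x−y‖² for all x, y, where β > 0, and *η-monotone* if this holds with β = 0;

(b) *general (H, η)-monotone* [1] if it is η-monotone and H + λT is onto for every λ > 0.

**Lemma 2.2.** *Let $\varepsilon=\sqrt{1-\kappa^{-2}}$. A map T is η-monotone for some kernel of condition at most κ if and only if*
$$\langle \Delta T,\Delta x\rangle\ge-\varepsilon\|\Delta T\|\,\|\Delta x\|\quad\text{for all pairs of points.}\tag{2.1}$$

*Proof.* We have ‖σγ⁻²η − Δx‖ ≤ ε‖Δx‖, which gives (2.1). Conversely, let η have length ‖Δx‖ and the direction of Δx + ε‖Δx‖ΔT/‖ΔT‖, and put η = Δx when ΔT = 0. Its angle with Δx is at most arcsin ε, and ⟨ΔT, η⟩ ≥ 0. ∎

**Lemma 2.3.** *Suppose S is Lipschitz and ‖Δ(F+tS)‖ ≥ m‖Δx‖ for some m > 0 and all t ∈ [0,1]. Then F is onto if and only if F + S is onto.*

*Proof.* By the contraction principle, surjectivity passes from t to t′ whenever |t−t′| Lip(S) < m. ∎

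We next construct Gaussian variables Z(x) that are almost independent of x itself. Moving mass to later coordinates goes back to Kakutani [7]; see also [10]. We use Schoenberg's map [15] ψ: ℓ₂ → ℓ₂, which has total range and satisfies $\langle\psi(x),\psi(y)\rangle=e^{-\|x-y\|^2}$.

Let a probability space Ω be generated by independent standard Gaussians $\gamma_{\ell,n,i}$. Here n, i ≥ 1, and ℓ ranges over a countable set of *labels*. Identify L₂(Ω) with ℓ₂. Let $\mathcal F_n$ be generated by the variables with second index at most n, and let $E_n$ be the conditional expectation on $\mathcal F_n$. Give each label a *precision* $\rho_\ell>0$, and define:

- $\mathcal G_\ell$, the closed span of the variables with label ℓ;
- $\nu_\ell(x)$, the least n ≥ 0 with $\|x-E_nx\|<\rho_\ell$;
- $\mathcal A_\ell(x)$, the σ-algebra generated by $\mathcal F_{\nu_\ell(x)}$ and all variables with labels other than ℓ.

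**Lemma 2.4.** *There is a $(22/\rho_\ell)$-Lipschitz map $Z_\ell:L_2(\Omega)\to\mathcal G_\ell$ such that:*

(a) *$Z_\ell(x)$ is a standard Gaussian in the closed span of the $\gamma_{\ell,n,i}$ with $n>\nu_\ell(x)$;*

(b) *if $\|x-x'\|\ge\rho_\ell$, then, given $\mathcal A_\ell(x)$ and $Z_\ell(x')$, the variable $Z_\ell(x)$ is Gaussian with variance at least 1/4.*

*Proof.* By scaling, take $\rho_\ell=1$. Put $s_0=1$ and $s_n=\min(1,\|E_nx-E_{n-1}x\|)$ for n ≥ 1. Put $c_n=(1-\|x-E_nx\|)_+s_n$.

Then $c_n=0$ for $n<\nu_\ell(x)$, and $\sum_{n\ge\nu_\ell(x)}s_n^2\le2$. Summing from the first n with ‖x−E_nx‖ ≤ 1/2 gives ‖c‖ ≥ 1/4. If $\nu_\ell(x)\le\nu_\ell(x')$, the bound $|\Delta c_n|\le\|\Delta x\|s_n+|\Delta s_n|$ gives ‖Δc‖ ≤ (√2+1)‖Δx‖. Thus ĉ = c/‖c‖ is 20-Lipschitz. Set
$$Z_\ell(x)=\sum_{n\ge0,\;i\ge1}\hat c_n(x)\,\psi_i(x)\,\gamma_{\ell,n+1,i}.$$
Since ψ is √2-Lipschitz, the Lipschitz bound and (a) follow.

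For (b), replace ψ(x) in this sum by its component orthogonal to ψ(x′). The resulting Gaussian has variance at least 1 − e⁻². It is orthogonal to the remaining part of $Z_\ell(x)$, to $Z_\ell(x')$, and to the generators of $\mathcal A_\ell(x)$. ∎

If G is Gaussian with any mean and with variance in [1/4, 1], then for all real v and all s > 0,
$$\mathbb P(|\sin G-v|\le s)\le C\sqrt s,\qquad \|\sin G-v\|_2\ge c_1, \tag{2.2}$$
where c₁ ∈ (0,1) is absolute. Indeed, G mod 2π has bounded density, and the second estimate follows from the first.

The next lemma is a local variant of the convex-analytic proof [14] of Kirszbraun's theorem [8]; compare also [9].

**Lemma 2.5.** *Let R be a subset of a product of two Hilbert spaces, and let 0 < τ ≤ D. Suppose ‖z−z′‖ ≤ τ whenever (y,z), (y′,z′) ∈ R and ‖y−y′‖ ≤ D. Then there is a map f on the domain of R such that, for all (y,z), (y′,z′) ∈ R,*
$$\|f(y)-z\|\le\tau,\qquad \|z-z'\|\le\tau\ \Rightarrow\ \|f(y)-f(y')\|\le20\|y-y'\|.$$

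*Proof.* Take D = 1 and k = 1/20. Put ι(u,z) = (u, kz, ‖u‖²−k²‖z‖²). Let $K_y$ be the closed convex hull of the points ι(u,z) with (u,z) ∈ R and ‖u−y‖ ≤ 1/2. This set is bounded, so the convex function
$$\Phi_y(u,v,s)=s+\|u\|^2+\|v\|^2-4\langle y,u\rangle+2\|y\|^2$$
has a minimizer $m=(\bar u,k\bar z,\bar s)$ on it. Put $f(y)=\bar z$. The first assertion follows by convexity.

At a convex combination of the generating points,
$$\Phi_y=\mathbb E\|u-y\|^2+\|\mathbb Eu-y\|^2-k^2\operatorname{Var}z .$$
Hence $\Phi_y(m)\le0$ and $\|\bar u-y\|\le k$.

The affine tangent of $\Phi_y$ at m is at least $\Phi_y(m)$ on $K_y$. At ι(u,z) it equals
$$2\|u-y\|^2-\|u-\bar u\|^2-k^2\|z-\bar z\|^2 .$$
If 1/2 < ‖u−y‖ ≤ 1, this is positive, because $\|z-\bar z\|\le2$. So the optimality inequality for y holds on $K_{y'}$ whenever ‖y−y′‖ ≤ 1/2. Adding the inequalities for y and y′ gives
$$2\|\Delta\bar u\|^2+2k^2\|\Delta\bar z\|^2\le4\langle\Delta y,\Delta\bar u\rangle ,$$
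and so ‖Δf‖ ≤ 20‖Δy‖. If ‖Δy‖ > 1/2 and ‖Δz‖ ≤ τ, then ‖Δf‖ ≤ 3τ ≤ 6‖Δy‖. ∎

## 3. General (H, η)-monotone operators

**Definition 3.1.** Let $a_*(\kappa)$ be the infimum of the a ∈ (0,1] with the following property. On every Hilbert space and for every kernel of condition at most κ, each locally a-Hölder η-monotone map T: X → X is general (I, η)-monotone.

**Theorem 3.2.** *Suppose η has condition at most κ. Suppose T: X → X is η-monotone and locally Hölder with exponent a > (κ−1)/(κ+1). Then T is general (H, η)-monotone for every Lipschitz, strongly η-monotone H.*

*Proof.* We may assume a < 1. By Lemma 2.3, applied to (1−t)I + tH + λT, it suffices to take H = I.

Let $D_\lambda$ be the range of I + λT. For u = x + λTx put $V_\lambda(u)=\lambda Tx$. By (2.1), both ‖Δx‖ and ‖ΔV_λ‖ are at most κ‖Δu‖. Hence $V_\lambda$ is well defined and $D_\lambda$ is closed.

Put p = (1+κ)/2. Since $2\sqrt{p(p-1)}=\kappa\varepsilon$, we have
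$$p\|\Delta u\|^2-\langle\Delta V_\lambda,\Delta u\rangle=p\|\Delta x\|^2+(p-1)\|\Delta V_\lambda\|^2+\kappa\langle\Delta x,\Delta V_\lambda\rangle\ge0 .$$
Choose q with p < q < 1/(1−a). For a large N independent of λ, the map $V_\lambda+NI$ is (N+q)-Lipschitz. Extend it to X by Kirszbraun's theorem. The extended $V_\lambda$ is L-Lipschitz with L = 2N + q.

Put h = 1/(2L). Then $I+hV_\lambda$ is a (1+hq)-Lipschitz homeomorphism of X. It takes x + λTx to x + (1+h)λTx for every x.

Fix x₀ and a ball B(x₀,R) on which ‖T‖ ≤ K and $\|\Delta T\|\le K\|\Delta x\|^a$. Let u ∈ B(x₀,R/2) and λK < R/2. The iteration $x_{n+1}=u-\lambda Tx_n$, started at u, stays in the ball. Its increments satisfy $\delta_{n+1}\le\lambda K\delta_n^a$. Consequently
$$\operatorname{dist}(u,D_\lambda)\le(\lambda K)^{1/(1-a)}.$$
Comparison with the point u + λTu also gives $\|V_\lambda(u)\|\le(1+L)\lambda K$.

Let u₀ ∈ B(x₀,R/4) and $\lambda_n=\lambda_0(1+h)^{-n}$. Define $u_{n+1}$ by $(I+hV_{\lambda_{n+1}})u_{n+1}=u_n$. Then $\|u_{n+1}-u_n\|\le2h\|V_{\lambda_{n+1}}(u_n)\|$. So for small λ₀ the sequence stays in B(x₀,R/2), and
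$$\operatorname{dist}(u_0,D_{\lambda_0})\le(1+h)^{qn}(\lambda_nK)^{1/(1-a)}\longrightarrow0 .$$
Thus $D_\lambda$ is a neighbourhood of x₀ + λTx₀ for all small λ. The homeomorphisms $I+hV_\lambda$ transfer this to all λ. So $D_\lambda$ is open and closed, and equals X. ∎

**Example 3.5** below uses the following notation and estimate.

**Definition 3.3.** Write X = ⊕_{n≥1} X_n with each X_n = ℓ₂. Let P_n project onto the first n summands, and put Q_n = I − P_n. Let Π_n project onto the closed span of ψ(P_nX), so that $\Pi_n\psi(x)=e^{-\|Q_nx\|^2}\psi(P_nx)$.

For 0 < δ ≤ 1/100 and a = 1 − δ, let μ be the multiple of $s^{-1-a}ds$ on (0,∞) with $\int2(1-e^{-sA})\,d\mu=A^a$. Put $\mathcal H=L_2(\mu;\ell_2)$. Choose a linear isometry $J:\mathcal H\to X$ taking $\Pi_0\mathcal H$ into X₁ and $(\Pi_n-\Pi_{n-1})\mathcal H$ into $X_{n+1}$. Define
$$W(x)=J\big[s\mapsto\psi(\sqrt s\,x)-\psi(0)\big].$$
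Then $\|\Delta W\|=\|\Delta x\|^a$.

**Lemma 3.4.** *W satisfies (2.1) with ε = 1 − 4t\*δ², where t\* = 2e⁻²⁰.*

*Proof.* The computation is homogeneous, so assume ‖x−y‖ = 1. Put $t=\|Q_n\Delta x\|^2$, $A=\|Q_nx\|^2$, $B=\|Q_ny\|^2$ and S = A + B. Integration gives
$$\|Q_{n+1}\Delta W\|^2=1+\tfrac12(2A)^a+\tfrac12(2B)^a-(S+1-t)^a .$$
We have S ≥ t/2 and (A−B)² ≤ 2tS. The binomial series gives $\frac12[(1+z)^a+(1-z)^a]\ge1-\delta z^2$ for |z| ≤ 1. Also $S^a-(S+1-t)^a$ is nondecreasing in S. Therefore, for t > 0,
$$\|Q_{n+1}\Delta W\|^2\ge t\Big[(\tfrac12-2\delta)(2/t)^\delta+\tfrac{1-\delta}2\Big].$$
The right side increases with t, and it is at least (1+3δ)²t\* at t = t\*. If $\|\Delta x+\Delta W\|\le3\delta\sqrt{t_*}$, induction from n = 0 gives $\|Q_n\Delta x\|^2\ge t_*$ for all n. This is impossible, and the assertion follows. ∎

**Example 3.5.** By Lemmas 2.2 and 3.4, W is η-monotone for a kernel of condition at most C/δ. But I + W is not onto. Otherwise its inverse would satisfy $\|\Delta x\|^a=\|\Delta W\|\le C\delta^{-1}\|\Delta u\|$. It would then be Hölder with exponent 1/a > 1, and hence constant. Thus $a_*(\kappa)\ge1-C/\kappa$ for large κ.

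## 4. A Hölder operator without the range condition

**Theorem 4.1.** *There are absolute constants c, C > 0 with the following property. For every integer B ≥ 100 there is T: ℓ₂ → ℓ₂ such that*

(a) *‖Tx‖ ≤ 1 for all x, and T is Hölder with exponent c/B;*

(b) *T satisfies (2.1) with ε = C/√B;*

(c) *x + Tx ≠ 0 for all x.*

We start from an almost monotone operator on L₂(Ω), made of nested and randomly shifted staircases. We add perturbations built from Lemma 2.4, which prevent solvability. A perturbation is switched on only where finer parts of the construction force ‖ΔT‖ to be much larger than the harm it can do to (2.1).

### Parameters

Put $\delta=B^{-1/2}$. Let t₀ be a power of 2, sufficiently small in terms of B. For k ≥ 1 and 1 ≤ b ≤ 100 put
$$t_k=t_{k-1}^{100^{101}},\qquad d_{k,b}=t_k^{100^{101-b}},\qquad M_k=100B\log_2(1/t_{k+1}),\qquad m_k=100M_k .$$
Thus $d_{k,b}=d_{k,b+1}^{100}$, $d_{k,b}\le t_k^{100}$ and $t_{k+1}\le d_{k,b}^{100}$.

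We call k a *stage* and j ∈ {1,…,m_k} a *slab*. Slab j lies in *block* b if $(b-1)M_k<j\le bM_k$. Whenever j and b occur together, b is the block of j. Starting from $w_{0,m_0}=1$, put
$$w_{k,j}=2^{-j-M_k}w_{k-1,m_{k-1}}\quad(0\le j\le m_k),\qquad \rho_{k,b}=t_{k+1}^{-10}\,w_{k,(b-1)M_k}.$$
The $\rho_{k,b}$ decrease in lexicographic order, and
$$\rho_{k,b+2}\le t_{k+1}^{90}w_{k,j},\qquad \rho_{k+1,1}\le t_{k+2}^{90}w_{k,m_k}.\tag{4.1}$$
Any fixed polynomial in B, k and m_k is smaller than any fixed negative power of $t_{k-1}$, once t₀ is small. We use this without comment.

### Staircases

Let x ∈ X = L₂(Ω), and let Φ be the standard normal distribution function. Put
$$\tau_k=m_k\Phi(Z(x)),\qquad \phi_{k,b}=\sin Z(x).$$
Each of these uses its own label in Lemma 2.4, with precision $\rho_{k,1}$ and $\rho_{k,b}$ respectively. So τ_k is uniform on (0,m_k). Put
$$\theta_{k,j}=\operatorname{dist}(\tau_k,\mathbb R\setminus(j-1,j)),\qquad \Omega_{k,j}=\{\theta_{k,j}>t_k\}.$$

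Let $\Gamma_{k,b}=d_{k,b}\mathbb Z+[0,t_{k+1}]$. Let $p_{k,b}$ be the continuous function with $p_{k,b}(0)=0$, slope $d_{k,b}/t_{k+1}$ on $\Gamma_{k,b}$, and slope 0 elsewhere. Define the random nondecreasing functions
$$P_k(s)=\sum_jw_{k,j}\min(1,\theta_{k,j}/t_k)\,p_{k,b}(s-\phi_{k,b}),\qquad P=\sum_kP_k .$$
We have $|P_k|\le3w_{k,0}$ on [−1,1]. On $\Omega_{k,j}$,
$$|P_k(s)-P_k(s')-w_{k,j}(s-s')|\le2w_{k,j}d_{k,b}.\tag{4.2}$$
Almost surely P is continuous and strictly increasing.

Let N be the normal cone map of [−1,1]. Define ξ pointwise on Ω by
$$x-P(\xi)\in N(\xi).\tag{4.3}$$
If $\bar\xi$ solves the same inclusion with $\bar x$ in place of x, then (4.2) gives
$$|\xi-\bar\xi|\le2d_{k,b}+|x-\bar x|/w_{k,j}\quad\text{on }\Omega_{k,j}.\tag{4.4}$$
The same holds with $P_1+\dots+P_k$ in place of P.

Finally, define random 1-Lipschitz functions by $h_0(s)=(1-|s|)_+$ and
$$G_{k,j}(s)=\min\big((\theta_{k,j}-t_k)_+,\,h_{k-1}(s)\big),$$
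$$h_k(s)=\max_j\min\big(G_{k,j}(s),\operatorname{dist}(s-\phi_{k,b},\Gamma_{k,b})\big).$$

### Perturbations

Put c₀ = c₁/80. Each slab j in a block b ≤ 98 carries the following *terms*, each with its own label ℓ.

- A term of the *first kind* (k,j,A) for each $A=2^id_{k,b+1}^2\le t_{k-1}$ with i ≥ 0. Its precision is $c_0w_{k,j}A$. Note that iB ≤ M_k/100.
- One term of the *second kind*. Its precision is $w_{k,j}d_{k,b}$.

A *configuration over x* assigns to each term of each stage k a number $\alpha_\ell\in[0,t_{k-1}]$ and a variable $z_\ell\in\mathcal G_\ell$ with $\|z_\ell-Z_\ell(x)\|\le t_{k+1}$. The term is *active* if $\alpha_\ell>0$. Put
$$S_k(s)=s-\sum_j\ \sum_{\ell\text{ in slab }(k,j)}\alpha_\ell\,G_{k,j}(s)\sin z_\ell .$$
Write $\epsilon_k=\sqrt{t_{k-1}}$, so that $\sum\epsilon_k\le\delta\le1/10$. The map $S_k-I$ is $\epsilon_k$-Lipschitz and vanishes outside (−1,1). Hence $S_k\circ\dots\circ S_1$ converges to an increasing homeomorphism of [−1,1].

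Let y = y₀ be the preimage of ξ under this limit. Put
$$y_k=S_k(y_{k-1}),\qquad y_\infty=\xi,\qquad n_k=y_{k-1}-y_k,$$
$$g_{k,j}=G_{k,j}(y_{k-1}),\qquad o_k=(y_{k-1},g_{k,1},\dots,g_{k,m_k})\in X^{m_k+1}.$$
For l ≥ k we have $|n_l|\le\epsilon_l\sum_jG_{k,j}(y_{l-1})$. Induction on l gives
$$|y_l-y_{k-1}|\le\tfrac12\sum_jg_{k,j}\le\tfrac12h_{k-1}(y_{k-1})\qquad(k\le l\le\infty).\tag{4.5}$$
In particular $g_{k,j}/2\le G_{k,j}(y_l)\le3g_{k,j}/2$. Also $P_k(\xi)=P_k(y_k)$ and N(ξ) = N(y), so
$$u:=x-\sum_kP_k(y_k)\in N(y).\tag{4.6}$$

We now prescribe the coefficients. For $\ell=(k,j,A)$ with $A=2^id_{k,b+1}^2$, let $s_\ell$ be the largest s ≥ 0 such that $\|g_{k,j'}\|\ge t_k+s$ holds

- for j′ = j,
- for at least iB slabs j′ > j in block b, and
- for at least one slab j′ in a block ≥ b+2.

Put $s_\ell=0$ if there is no such s. Then $s_\ell$ is a 1-Lipschitz function of $o_k$. Let χ be 0 on (−∞,1], 1 on [√2,∞), and affine in between. Put
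$$c_\ell=\chi\big(s_\ell\sqrt{t_{k-1}/A}\big),\qquad \hat\alpha_\ell(o_k)=\frac{A\,c_\ell}{\max(\|g_{k,j}\|,\sqrt{A/t_{k-1}})}.$$
For a term of the second kind in block b, put
$$\hat\alpha_\ell(o_k)=t_{k-1}\max A\,c_{\ell'},$$
where the maximum is over first-kind terms ℓ′ = (k,j′,A) in blocks ≥ b+2, and is 0 if there are none. Each $\hat\alpha_\ell$ is $4t_{k-1}$-Lipschitz with values in $[0,t_{k-1}]$.

**Definition 4.2.** A *state* is a configuration with $\alpha_\ell=\hat\alpha_\ell(o_k)$ for every term. For two states over x and x′, we mark the second by primes and write r = ‖x−x′‖ and $D_k=\|o_k-o_k'\|$.

**Lemma 4.3.** *Consider a configuration over x and a term ℓ in slab (k,j). There are variables $\bar\xi$, $\bar y$ and $e_\ell\ge0$, with $\|e_\ell\|\le4d_{k,b}+\rho_\ell/w_{k,j}$, such that on $\Omega_{k,j}$:*

(a) *$|\xi-\bar\xi|\le e_\ell$, and $\bar\xi$ is $\mathcal A_\ell(x)$-measurable;*

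(b) *$|y_{k-1}-\bar y|\le2e_\ell$, and $\bar y$ depends only on $\mathcal F_{\nu_\ell(x)}$, $Z_\ell(x)$, the τ's, the φ's, and the z's of the other terms of this slab;*

(c) *for every variable U there is V, measurable with respect to $\mathcal A_\ell(x)$ and U, with*
$$|V-\alpha_\ell G_{k,j}(U)\sin Z_\ell(x)|\le2|U-y_{k-1}|+e_\ell .$$

*Proof.* Let $\bar\xi$ solve (4.3) with the same P and with $E_{\nu_\ell(x)}x$ in place of x. Put
$$e_\ell=\big(|z_\ell-Z_\ell(x)|+|y_k-\xi|+|\xi-\bar\xi|\big)1_{\Omega_{k,j}}.$$
Its norm is bounded as stated, by (4.4) and (4.5).

Form $\bar S$ from $S_k$ by keeping only the terms of slab j and replacing $z_\ell$ by $Z_\ell(x)$. Then $|\bar S(y_{k-1})-\bar\xi|\le e_\ell$ on $\Omega_{k,j}$. Take $\bar y=\bar S^{-1}(\bar\xi)$. The expression in (c) is $\bar S(U)-\bar\xi$. ∎

The next lemma says that $o_k$ determines x very accurately as soon as some $g_{k,j}$ is not too small.

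**Lemma 4.4.** *If two states satisfy $\|g_{k,j}\|>t_k$ and $D_k\le d_{k,b}^{100}$, then $r<\rho_{k,b}$.*

*Proof.* Write t = t_k and $d=d_{k,b}$, and suppose $r\ge\rho_{k,b}$. Call a set *negligible* if its probability is at most Cd.

*Step 1: a set E.* Both $\|g_{k,j}\|$ and $\|g'_{k,j}\|$ exceed t/2. By symmetry, we may assume ν(x) ≤ ν(x′) for the label of $\tau_{k+1}$. Let $\tilde\xi$ be the least solution of (4.3) with $P_1+\dots+P_k$ in place of P and $E_{\nu(x)}x$ in place of x. By (4.1) and (4.4), $\|(\xi-\tilde\xi)1_{\Omega_{k,j}}\|\le3d$. Hence $\|G_{k,j}(\tilde\xi)\|\ge t/5$, and
$$E=\{G_{k,j}(\tilde\xi)\ge t/10\}$$
has probability at least t²/40. By Lemma 2.4(a), E is independent of $\tau_{k+1}$, and it is also independent of $\tau'_{k+1}$.

By Chebyshev's inequality, the following hold on E outside a negligible set:

- $g_{k,j}\ge t/40$ and $g'_{k,j}\ge t/40$;
- $|\Delta y_{k-1}|\le d^{84}$;
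- $e_\ell\le d^{84}$ and $e'_\ell\le d^{84}$ for all second-kind terms of stage k+1.

At such points,
$$h:=h_k(y_k)=\operatorname{dist}(y_k-\phi_{k,b},\Gamma_{k,b}),$$
and similarly for h′. Moreover $|y_k-R(y'_k)|\le2d^{84}$, where $R=S_k\circ(S'_k)^{-1}$. The maps R and R⁻¹ are 2-Lipschitz. They do not involve the label of $\phi_{k,b}$ or any label of stage k+1.

*Step 2: the next stage is active.* Fix one of the two states and $\sigma\in\{d^6,d^{26}\}$. Call a slab i of stage k+1 *strong* if $\|g_{k+1,i}\|\ge d\sigma$. Call a block *rich* if it has more than $M_{k+1}/100$ strong slabs.

If there are at least three rich blocks, take the lowest strong slab of the third highest one. Its term with A = d³σ² has $c_\ell=1$. So every second-kind term at least two blocks lower has $\alpha_\ell\ge d^4\sigma^2$.

Call a strong slab *bad* unless it has a second-kind term with $\alpha_\ell\ge d^4\sigma^2$. Bad slabs lie in at most four rich blocks or in blocks that are not rich. So they form at most 5% of all slabs.

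Remove from E the points where $\tau_{k+1}$ lies in a bad slab or within 1/100 of an integer. Do this for both states and both values of σ. By independence, at most 28% of E is removed.

On the rest, $g_{k+1,i}=h$ for the slab i containing $\tau_{k+1}$. The points with h > σ in slabs that are not strong have probability at most $m_{k+1}d^2\le d$. After discarding negligible sets, we obtain E₁ with $\mathbb P(E_1)\ge t^2/100$. On E₁, for either state,
$$h>\sigma\ \Longrightarrow\ \text{the second-kind term of the current slab has }\alpha_\ell\ge d^4\sigma^2 .$$

*Step 3: E₁ is negligible.* Up to symmetry there are three cases. In each we use Lemma 2.4 and (2.2) conditionally. The events specifying the current slabs are measurable for the conditioning used, so the estimates may be summed over slabs.

(i) *h ≤ d⁶ and h′ ≤ d⁶.* For some integers |n|, |n′| ≤ 3/d,
$$|\phi_{k,b}+dn-R(\phi'_{k,b}+dn')|\le Cd^6 .$$
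Since $r\ge\rho_{k,b}$, each pair (n,n′) contributes probability at most Cd³. The total is at most Cd.

(ii) *h > d⁶ and h′ ≤ d²⁶.* Then $y_k$ is within Cd²⁶ of one of the variables $U=R(\phi'_{k,b}+dn')$, with |n′| ≤ 3/d. For the current second-kind term ℓ we get $\alpha_\ell G_{k+1,i}(U)\ge d^{22}/2$. By Lemma 4.3(c), $\sin Z_\ell(x)$ is within Cd⁴ of an $\mathcal A_\ell(x)$-measurable variable. Each n′ contributes at most Cd², and the total is at most Cd.

(iii) *h > d²⁶ and h′ > d²⁶.* Fix the current slabs of the two states, with second-kind terms ℓ and ℓ′. By symmetry assume $\nu_\ell(x)\ge\nu_{\ell'}(x')$. Take $U=R(\bar y')$, with $\bar y'$ from Lemma 4.3(b) for ℓ′. Whether or not ℓ = ℓ′, the variable U is measurable with respect to $\mathcal A_\ell(x)$ and $Z_\ell(x')$.

Now $|U-y_k|\le Cd^{84}$ and $\alpha_\ell G_{k+1,i}(U)\ge d^{82}/2$. So $\sin Z_\ell(x)$ is within Cd² of a variable with the same measurability. Since $r\ge\rho_\ell$, this has probability at most Cd.

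Thus $t^2/100\le Cd\le Ct^{100}$, a contradiction. ∎

An active term in block b requires $\|g_{k,j'}\|>t_k$ for some j′ in a block ≥ b+2. So if a term ℓ in block b is active in one of two states, Lemma 4.4 and (4.1) give
$$D_k\le d_{k,b+1}\ \Longrightarrow\ r<\rho_{k,b+2}\ \Longrightarrow\ \|\Delta Z_\ell\|\le t_{k+1}.\tag{4.7}$$

The next lemma produces the factor $\delta=B^{-1/2}$.

**Lemma 4.5.** *Suppose that (k,j,A) is active in the first of two states and that $r\ge\rho_{k,b+2}$. Put $Y=\delta D_k$. If $w_{k,j}A\le r$, then A ≤ CY. In all cases,*
$$A\le CY\max(1,\,w_{k,j}Y/r).$$

*Proof.* If $A=d_{k,b+1}^2$, then A ≤ Y by (4.7). Otherwise, the definition of $s_\ell$ provides B slabs j′ > j in block b whose terms ℓ = (k,j′,A/2) have $c_\ell=1$.

Suppose $w_{k,j}A\le r$. We may assume $D_k\le A/\delta$, since otherwise A ≤ Y. Fix one of these B terms ℓ, and write $g=g_{k,j'}$. Since $\|g\|\ge\sqrt{A/t_{k-1}}$, we have
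$$c_\ell,\ c'_\ell\ge1/2,\qquad \|g\|,\ \|g'\|\ge100(D_k+A).$$
These conditions are symmetric, so assume $\nu_\ell(x)\ge\nu_\ell(x')$. Also $r\ge\rho_\ell$ and $\|e_\ell\|,\|e'_\ell\|\le c_0A$.

Put $\Lambda=\Omega_{k,j'}\cap\Omega'_{k,j'}$ and $U=\bar y'$. On Λ we have $|U-y_{k-1}|\le|\Delta y_{k-1}|+2e'_\ell$. Since g′ vanishes outside $\Omega'_{k,j'}$,
$$\|G_{k,j'}(U)1_\Lambda\|\ge\|g\|-2D_k-2c_0A\ge\|g\|/2 .$$
Also $\alpha_\ell\|g\|\ge A/4$. Lemmas 2.4(b) and 4.3(c), with (2.2), now give
$$c_1A/8\le2\|1_\Lambda\Delta y_{k-1}\|+5c_0A .$$
So $\|1_\Lambda\Delta y_{k-1}\|\ge c_1A/32$. The B sets Λ are disjoint, whence $D_k\ge c_1\sqrt B\,A/32$. This proves the first assertion.

In general, pass repeatedly from an active term (k,j,A) to an active term (k,j′,A/2) with j′ > j. Stop when the amplitude is minimal or the hypothesis of the first assertion holds. If this takes n steps, then $2^{-n}A\le CY$. Each step divides $w_{k,j}A$ by at least 4. So if n ≥ 1, then $4^{n-1}r<w_{k,j}A$. Hence $A^2\le CY^2w_{k,j}A/r$. ∎

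### Definition of T

For each term ℓ, let $R_\ell$ be the set of pairs $(o_k,Z_\ell(x))$, taken over all x and all states over x in which ℓ is active. By (4.7), Lemma 2.5 applies with $D=d_{k,b+1}$ and $\tau=t_{k+1}$. Let $f_\ell$ be the resulting $\mathcal G_\ell$-valued map.

**Lemma 4.6.** *Over every x there is a state with $z_\ell=f_\ell(o_k)$ for all active terms.*

*Proof.* Fix x. On the set $\{o:(o,Z_\ell(x))\in R_\ell\}$, the map $f_\ell$ is 20-Lipschitz. Its values lie in the closed ball of $\mathcal G_\ell$ with centre $Z_\ell(x)$ and radius $t_{k+1}$. Extend it to a 20-Lipschitz map $\tilde f_\ell$ into this ball, by Kirszbraun's theorem and projection. If the set is empty, take a constant map.

The configurations over x form a complete metric space under
$$\mathsf d=\sum_k\sum_{\ell\text{ of stage }k}\big(|\Delta\alpha_\ell|+t_{k-1}\|\Delta z_\ell\|\big).$$
They all have the same ξ and the same functions $G_{k,j}$. From $y_{k-1}=\xi+\sum_{l\ge k}n_l$ and $\sum\epsilon_l\le1/10$, we get $\|\Delta o_k\|\le C\mathsf d$. Therefore
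$$(\alpha_\ell,z_\ell)_\ell\mapsto\big(\hat\alpha_\ell(o_k),\tilde f_\ell(o_k)\big)_\ell$$
is a contraction. Its fixed point is a state. For an active term it satisfies $(o_k,Z_\ell(x))\in R_\ell$, so $z_\ell=f_\ell(o_k)$. ∎

Choose such a state over each x and put **Tx = y**. From now on only these states are used.

**Lemma 4.7.** *Let r > 0 and $Y=\delta D_k$.*

(a) *If $r\le\rho_{k+1,1}$, then $\|\Delta n_k\|\le\epsilon_kD_k$.*

(b) *In all cases $\Delta n_k=v+\sum_jf^j$. Here ‖v‖ ≤ CY, and $f^j$ is supported in $\Omega_{k,j}$ with $\|f^j\|\le CY$. Moreover, $f^j=0$ unless $w_{k,j}Y<r$ and $d_{k,b}\le CY$.*

*Proof.* We have $n_k=\sum_\ell\alpha_\ell g_{k,j}\sin z_\ell$. Up to an error of norm $Ct_{k-1}D_k$, the increment of one term is $\alpha_\ell g_{k,j}\,\Delta\sin z_\ell$. The factor $\alpha_\ell g_{k,j}$ may be taken from either state.

If the term is inactive in one state, its whole increment is therefore at most $Ct_{k-1}D_k$. The same holds if it is active in both and $\|\Delta Z_\ell\|\le t_{k+1}$, for then $\|\Delta z_\ell\|\le20D_k$. This proves (a).

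Each remaining term is active in both states. By (4.7), it satisfies $r\ge\rho_{k,b+2}$ and $D_k>d_{k,b+1}$. If it is of the second kind, then $r\ge w_{k,j'}$ for all slabs j′ in blocks ≥ b+2. Lemma 4.5 gives $\alpha_\ell\le Ct_{k-1}Y$. All the contributions considered so far have total norm at most $\epsilon_kD_k\le Y$. We put them into v.

For the remaining first-kind terms, put $q_j=w_{k,j}Y/r$.

If $q_j<1$, let $f^j$ be the sum of their expressions $\alpha_\ell g_{k,j}\Delta\sin z_\ell$, with factors from the first state. Each has norm at most 2A. The amplitudes are distinct powers of 2, and $d_{k,b}\le A\le CY$ by Lemma 4.5. So $f^j$ has the required properties.

Suppose $q_j\ge1$. For each term use the state with the smaller $\nu_\ell$, say the first. Then $\Delta Z_\ell$ is independent of $\mathcal A_\ell(x)$. Write $g=g_{k,j}$. By (4.5) and Lemma 4.3(a),
$$g\le2G_{k,j}(\bar\xi)+2\min(1,e_\ell),\qquad \|e_\ell\|\le A\le\|g\|^2 .$$
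Thus $\|G_{k,j}(\bar\xi)\|\le3\|g\|$ and $\|\min(1,e_\ell)\|_4\le\|g\|$. Independence, Hölder's inequality and the Gaussian fourth moment give $\|g\,\Delta Z_\ell\|\le C\|g\|\,\|\Delta Z_\ell\|$. Since $\alpha_\ell\|g\|\le A$,
$$\|\alpha_\ell g\,\Delta\sin z_\ell\|\le C\min(A,\,r/w_{k,j})+2t_{k-1}t_{k+1}.$$
The last summands total at most Y, because $t_{k+1}<D_k$. By Lemma 4.5, $A\le CYq_j$. Summing the first summands over A gives at most $CY(1+\log q_j)/q_j$. The $q_j$ form a geometric sequence, so their sum over $q_j\ge1$ is at most CY. Put these terms into v as well. ∎

### Proof of Theorem 4.1

Let r > 0. Define K ≥ 0 by $\rho_{K+1,1}<r\le\rho_{K,1}$, with $\rho_{0,1}=\infty$. Put $\lambda_k=r/(t_k\rho_{k,1})$.

The Lipschitz bounds for the τ's and φ's give $D_k\le3\|\Delta y_{k-1}\|+\lambda_k$. By Lemma 4.7(a) and induction,
$$D_k\le6\|\Delta y\|+2\lambda_k\qquad(1\le k\le K).\tag{4.8}$$
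The same Lipschitz bounds give
$$\Big\|\sup_{|s|\le1}|P_k(s)-P'_k(s)|\Big\|\le t_{k+1}r.\tag{4.9}$$

*Proof of (b).* For k ≤ K, write $\Delta n_k=v_k+\tilde v_k+f1_{\{k=K\}}$ as follows.

- If $\lambda_k>\|\Delta y\|$, put the whole increment into $\tilde v_k$. By (4.8) and Lemma 4.7(b), $\|\tilde v_k\|\le r/(t_{k+1}\rho_{k,1})$.
- Otherwise $D_k\le8\|\Delta y\|$, and we put $\tilde v_k=0$. For k < K take $v_k=\Delta n_k$. For k = K take $v_K=v$ and $f=\sum_jf^j$ from Lemma 4.7(b).

Then $V=\sum_{k\le K}|v_k|$ satisfies ‖V‖ ≤ Cδ‖Δy‖. If f ≠ 0, then also $Y=\delta D_K\le8\delta\|\Delta y\|$. Put
$$\tilde y_k=y_k+\sum_{l\le k}\tilde v_l,\qquad \zeta=\Delta u+\sum_{k\le K}\big[P_k(\tilde y_k)-P_k(y'_k)\big].$$
Each $P_k$ is $(w_{k,0}/t_{k+1})$-Lipschitz, and $\sum_{k>K}w_{k,0}\le t_1r$. Hence (4.6) and (4.9) give ‖ζ − Δx‖ ≤ δr. Furthermore,
$$\tilde y_k-y'_k=\Delta y-\sum_{l\le k}v_l-f1_{\{k=K\}}.$$
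Put $\zeta_1=P_K(\tilde y_K)-P_K(\tilde y_K+f)$, or ζ₁ = 0 if K = 0. Since N and the $P_k$ are monotone, we have pointwise
$$\zeta\,\Delta y\ge0\ \text{ if }|\Delta y|>V+|f|,\qquad(\zeta-\zeta_1)\Delta y\ge0\ \text{ if }|\Delta y|>V .$$
Consequently $\zeta\,\Delta y\ge-|\zeta|V-|\zeta_1|(V+|f|)$ everywhere.

By (4.2) and Lemma 4.7(b), $\|\zeta_11_{\Omega_{K,j}}\|\le Cw_{K,j}Y$, and this norm vanishes unless $w_{K,j}Y<r$. So these norms sum to at most Cr. On each slab, V + |f| has norm at most Cδ‖Δy‖. Integration gives
$$\langle\Delta x,\Delta y\rangle\ge-C\delta\,r\,\|\Delta y\|.$$

*Proof of (a).* Clearly |y| ≤ 1. Suppose K ≥ 2, and put k = K − 1. The sets $\Omega_{k,j}$ cover all but probability $2t_k$. By (4.1), (4.4), (4.5) and (4.9), $\|\Delta y_k\|\le C\sqrt{t_k}$. Lemma 4.7(a) and (4.8) give
$$\|\Delta y\|\le\|\Delta y_k\|+\delta(6\|\Delta y\|+2\lambda_k).$$
Since $\lambda_k\le t_k$, we obtain $\|\Delta y\|\le C\sqrt{t_k}$. On the other hand,
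$$r>\rho_{k+2,1}\ge2^{-202M_{k+2}}\ge t_k^{CB}.$$
Thus $\|\Delta y\|\le Cr^{c/B}$ for $r\le\rho_{2,1}$. As T is bounded, it is globally Hölder with this exponent.

*Proof of (c).* Suppose $\|y\|\le t_0^6$. Since $\|G_{1,j}(0)\|\ge4t_0$, we have $\|g_{1,j}\|\ge3t_0$ for every j. So the term with A = t₀³ in the lowest slab of block 3 has $c_\ell=1$. The second-kind term of slab 1 therefore has $\alpha_\ell\ge t_0^4$. Lemma 4.3(c) with U = 0, together with (2.2), gives
$$4c_1t_0^5\le2t_0^6+5d_{1,1},$$
which is false. Hence $\|Tx\|>t_0^6$ for all x.

By (4.6), ⟨x,y⟩ ≥ −t₁‖y‖. Therefore $\|x+Tx\|\ge t_0^6-t_1>0$. ∎

## 5. Variational Inclusion Problems

We first give the counterexample a stronger form.

**Theorem 5.1.** *For every κ > 1 there are a continuous kernel η on ℓ₂, of condition at most κ and with η(x,y) = −η(y,x), and a map F: ℓ₂ → ℓ₂ such that:*

(a) *F is (1/3)-strongly η-monotone, and Fx = x for ‖x‖ ≥ 1;*

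(b) *F − I is bounded and Hölder with exponent c·min(κ−1, 1), where c > 0 is absolute;*

(c) *F has no zero, and H + λF is not onto for any λ > 0 and any Lipschitz η-monotone H;*

(d) *F has no proper η-monotone set-valued extension.*

*Proof.* Put $\varepsilon=\min(\sqrt{1-\kappa^{-2}},1/6)$. Take T from Theorem 4.1 satisfying (2.1) with this ε, with B ≤ C/ε². Define
$$F(x)=x+\min\big(1,(2-\varepsilon\|x\|)_+\big)\,Tx .$$
If ‖x‖ ≤ 1/ε, then Fx ≠ 0 by Theorem 4.1(c). Otherwise Fx ≠ 0 because ‖Tx‖ ≤ 1.

We have ΔF = Δx + sΔT + e, with 0 ≤ s ≤ 1 and ‖e‖ ≤ ε‖Δx‖. Also s‖ΔT‖ ≤ ‖ΔF‖ + 2‖Δx‖. Therefore
$$\langle\Delta F,\Delta x\rangle\ge(1-3\varepsilon)\|\Delta x\|^2-\varepsilon\|\Delta F\|\,\|\Delta x\|.$$
In particular F is injective. The kernel in the proof of Lemma 2.2 is then continuous and skew, and ⟨ΔF,η⟩ ≥ ‖Δx‖²/3. A dilation gives (a) and (b). Lemma 2.3, applied to λF + tH, gives (c).

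For (d), let v ≠ Fx₀ and put $x_t=x_0+t(v-Fx_0)$. By continuity,
$$\langle Fx_t-v,\eta(x_t,x_0)\rangle\le-t\kappa^{-1}\|v-Fx_0\|^2+o(t),$$
which is negative for small t > 0. ∎

**Theorem 5.2.** *There is an absolute c > 0 such that, for every κ > 1,*
$$c(\kappa-1)\le\frac{a_*(\kappa)}{1-a_*(\kappa)}\le\frac{\kappa-1}2 .$$

*Proof.* The upper bound is Theorem 3.2. The lower bound follows from Example 3.5 when κ exceeds an absolute constant, and from Theorem 5.1 otherwise. ∎

We finish with the implicit inclusion of [1], for single-valued T on a Hilbert space.

**Problem 5.3.** Given T, g: X → X, S: X×X → X and a set-valued map M on X, find x ∈ X and y ∈ M(x) with S(x,y) + T(g(x)) = 0.

**Theorem 5.4.** *Suppose that*

(a) *η is γ-Lipschitz and σ-strongly monotone, as in Definition 2.1;*

(b) *T is β-strongly η-monotone and locally Hölder with exponent a > (γ−σ)/(γ+σ);*

(c) *g is Lipschitz and k-strongly monotone;*

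(d) *S is ρ-Lipschitz in its first variable and ξ-Lipschitz in its second;*

(e) *M has nonempty closed values and is τ-Lipschitz for the Hausdorff distance.*

*If γ(ρ+ξτ) < βk, then Problem 5.3 has a solution.*

*Proof.* By Theorem 3.2 and Lemma 2.3, T is onto. Hence $L=g^{-1}\circ T^{-1}$ is defined on X and is γ/(βk)-Lipschitz. Choose τ′ > τ with γ(ρ+ξτ′) < βk. As in [1, 13], start from y₀ ∈ M(x₀) and put $x_{n+1}=L(-S(x_n,y_n))$. Choose $y_{n+1}\in M(x_{n+1})$ with $\|y_{n+1}-y_n\|\le\tau'\|x_{n+1}-x_n\|$.

The increments decrease geometrically, so $(x_n,y_n)$ converges to some (x,y). Closedness of M(x) gives y ∈ M(x), and continuity gives x = L(−S(x,y)). ∎

**Remark 5.5.** The Hölder exponent in Theorem 5.4(b) cannot be taken arbitrarily small for any fixed γ/σ > 1. Take S = 0, g = I and T = F from Theorem 5.1. The resulting problem has no solution. The same theorem shows that maximality of the graph does not imply the range condition, even for Hölder operators and kernels arbitrarily close to x − y. Thus the equivalence asserted in [1, Definition 2.2(b)] fails in this setting.
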